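# Covariances that decrease with separation: exact minimax rates in time and in space

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62H12, 62C20, 62M30, 42B20

*Keywords:* Carleson measure; Covariance structure; Longitudinal data; Minimax rate; Order restrictions; Random field

## Abstract

We consider $n$ independent observations of a centered normal vector indexed by the $p$ points of a cubic grid in $d$ dimensions. The covariances are assumed to be nonnegative, and not to increase when one site moves away from the other within a fixed acute angle. No decay rate, sparsity, smoothness or stationarity is assumed. Over such matrices of norm at most one, we find the minimax risk in operator norm for all $n$ and $p$, up to constants depending on $d$ and the angle. For $n\le p\le e^n$ its order is $(\log p)^{1/6}n^{-1/3}+\sqrt{(\log p)/n}$ if $d=1$, and $n^{-1/(2d)}+\sqrt{(\log p)/n}$ if $d\ge2$. Thus order restrictions permit uniformly consistent estimation exactly when $\log p=o(n)$. The upper bound comes from a convex minimum distance problem, which is not claimed to be solvable in polynomial time.

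## 1. Introduction and preliminaries

Let $X$ be a normal vector with mean $0$ and covariance matrix $\Sigma=(\sigma_{xy})$. Its coordinates are indexed by $Q=\{1,\dots,q\}^d$, where $q\ge2$, and we put $p=q^d$. Fix an angle $\theta\in(0,\pi/2)$. We call $\Sigma$ *monotone* if its entries are nonnegative and, for distinct $x,y,z\in Q$,

$$\sigma_{xz}\le\sigma_{xy}\quad\text{whenever}\quad\angle(y-x,\;z-y)\le\theta.\tag{1.1}$$

The monotone positive semidefinite matrices form a closed convex cone $\mathcal M$. Two situations are of particular interest.

(1) For $d=1$ the angle plays no role. Condition (1.1) says that the off-diagonal entries do not increase away from the diagonal, as in Robinson [12]. Bhattacharya [4] proposed these restrictions for longitudinal data, as a compromise between unstructured and patterned covariance matrices.

(2) For any $d$, the cone contains every isotropic covariance $\psi(|x-y|)$ with $\psi$ nonnegative and nonincreasing. It also contains the nonstationary deformations $\psi(|F(x)-F(y)|)$ of [14] when $F-\mathrm{id}$ has a small enough Lipschitz constant. It is closed under sums, entrywise products and the addition of arbitrary measurement error variances.

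Let $S=\sum_{k=1}^nX_kX_k^T/n$ be the covariance matrix of a random sample. Bhattacharya [4] estimated $\Sigma$ by the I-projection of $N(0,S)$ onto the restrictions, and showed by simulation for $p\le4$ that this usually improves on $S$. The construction needs $S$ to be nonsingular. It leaves open how much such restrictions are worth, and whether they suffice when $p$ exceeds $n$.

Existing high-dimensional results use other assumptions or other losses. Banding and tapering [5,6] need a decay rate for the off-diagonal row sums, as does their extension to random fields [1]. Armstrong et al. [2] assume a hierarchical low rank structure. Soloff et al. [15] showed that under a qualitative restriction, MTP$_2$, the maximum likelihood estimate is consistent in a normalized Stein loss if the correlations stay away from one. They also showed that it is inconsistent in operator norm.

Write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d$ and $\theta$. Define

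$$\mathcal R(n,p)=\inf_{\hat\Sigma}\ \sup_{\Sigma\in\mathcal M,\ \|\Sigma\|\le1}E\|\hat\Sigma-\Sigma\|,\qquad
\varepsilon_d=\begin{cases}n^{-1/3}\{\log(2+pn^{-1/3})\}^{1/6},&d=1,\\[2pt] n^{-1/4}\min(p,n)^{(d-2)/(4d)},&d\ge2.\end{cases}$$

**Theorem 1.1.** *Fix $d\ge1$ and $\theta\in(0,\pi/2)$. For all $n\ge1$ and $p=q^d$ with $q\ge2$,*

$$\mathcal R(n,p)\asymp\min\left\{1,\ \sqrt{\frac pn},\ \varepsilon_d+\sqrt{\frac{\log p}n}\right\}.$$

*In particular, $\mathcal R(n,p)\to0$ if and only if $(\log p)/n\to0$.*

The condition for consistency is thus the same as for diagonal matrices, although $\mathcal M$ has full dimension. The exponent $1/6$ arises because dependence may be spread over $\log p$ time scales. The exponent $1/(2d)$ is that of multivariate isotonic regression [10]. Here it carries no logarithmic factor, even in the critical case $d=2$.

The upper bound follows Nemirovski's scheme [11] of combining a minimum distance estimate with an interpolation inequality. The main work is the inequality, Theorem 3.2. To prove it we treat a monotone matrix as a rough singular integral operator. We use the decomposition of Beylkin et al. [3], and Carleson measures as in the $T(1)$ theorem [9]. The use of trees to save logarithms comes from [7], and Lemma 2.2(iii) is an analogue for oscillations of the weak $\ell_1$ estimate in [8].

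We now describe the preliminaries. Let $2^{L-1}<q\le2^L$, so that $L\asymp\log p$, and extend all matrices by zeros outside $Q$. Dyadic cubes are obtained by repeated bisection of $\{1,\dots,2^L\}^d$. A cube $I$ has side $\ell(I)$ and $|I|$ points. It has *depth* $r$ in $K$ if $I\subset K$ and $\ell(I)=2^{-r}\ell(K)$. The set of lattice points within sup-distance $c\,\ell(I)$ of $I$ is written $I^{[c]}$.

Let $H_I$ be the orthogonal projection onto the vectors that are supported on $I$, are constant on its children, and sum to zero. Distinct $H_I$ have orthogonal ranges. If $E_s$ denotes averaging over the cubes of side $2^s$, then $E_{s-1}-E_s=\sum_{\ell(I)=2^s}H_I$.

Two standard results are needed. The first is the Carleson embedding theorem [16, Chapter II]. Suppose $c_K\ge0$ and $\sum_{K\subset K_0}c_K\le A|K_0|$ for all dyadic $K_0$. Then, for fixed $c\ge0$ and $\gamma>1$,

$$\sum_Kc_K\Big(\frac1{|K|}\sum_{x\in K^{[c]}}|F_x|\Big)^\gamma\lesssim A\sum_x|F_x|^\gamma.\tag{1.2}$$

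The second is the Hanson–Wright inequality [13]. If $\|\Sigma\|\le1$, $\|W\|_F\le1$ and $t>0$, then

$$P\left\{|\operatorname{tr}W^T(S-\Sigma)|>C\big(\sqrt{t/n}+t/n\big)\right\}\le2e^{-t}.\tag{1.3}$$

## 2. Monotone dependence

In this section $\Sigma_1,\Sigma_2\in\mathcal M$ have norm at most one. We put $D=\Sigma_1-\Sigma_2$ and $\Gamma=(\gamma_{xy})=\Sigma_1+\Sigma_2$.

Choose a finite set $\mathcal E$ of nonzero lattice vectors that approximates every direction to within $\theta/4$. Choose an integer $k_0\ge\sqrt d/\sin(\theta/4)$, and put $\tilde I=I^{[c]}$ with $c=k_0\max_{e\in\mathcal E}|e|$.

Two dyadic cubes of side $\ell$ are *near* if their centers are within sup-distance $\Lambda\ell$. Here $\Lambda$ is a large integer depending on $d$ and $\theta$. An ordered pair $B=(K,K')$ of cubes of equal side is *separated* if they are not near but their parents are. Each $K$ has $O(1)$ near or separated partners, all contained in $K^*=K^{[2\Lambda+1]}$.

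We take $\Lambda$ so large that, for a separated pair, the vectors $y-x$ with $x\in\tilde K$, $y\in\tilde K'$ have length at least $\Lambda\ell/2$ and make angles at most $\theta/4$ with one another. Define

$$a_B=|K|\max\{\gamma_{xy}:x\in\tilde K,\ y\in\tilde K'\}.$$

The first lemma takes the place of a decay assumption.

**Lemma 2.1.** *For every dyadic $K_0$, we have $\sum_{B:K\subset K_0}a_B|K|\lesssim|K_0|$. In particular, $a_B\lesssim1$.*

**Proof.** Suppose $a_B>0$, and let the maximum be attained at $x,y\in Q$. Take $x',y'\in Q$ within $\epsilon|x-y|$ of $(2x+y)/3$ and $(x+2y)/3$, respectively. If $\epsilon=\epsilon(\theta)$ is small, the paths $x,y',y$ and $y',x',x$ turn by at most $\theta$. Hence $\gamma_{xy}\le\gamma_{xy'}\le\gamma_{x'y'}$.

For large $\Lambda$ there are $\gtrsim|K|^2$ such pairs $(x',y')$, so $a_B|K|\lesssim\sum\gamma_{x'y'}$. Each pair satisfies $|x'-y'|\asymp\ell(K)$ and lies within $O(\ell(K))$ of $K$. It is therefore used by $O(1)$ separated pairs $B$.

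When $K\subset K_0$, all these points lie in a set $U$ with $|U|\lesssim|K_0|$. The sum is thus $\lesssim1_U^T\Gamma1_U\le2|U|$. □

Fix a separated pair $B=(K,K')$. Write $\operatorname{osc}_I$ for the maximum minus the minimum over $I$. For $v$ supported on $K'$ and $I\subset K$, put

$$m_I(v)=|I|^{1/2}\sum_y|v_y|\sum_{k=1}^2\operatorname{osc}_I\Sigma_k(\cdot,y),\qquad M(v)=\frac{a_B\|v\|_1}{|K|^{1/2}}.$$

It is immediate that

$$\|H_IDv\|\le m_I(v),\qquad m_{I'}(v)\ge2^{hd/2}m_I(v)\ \text{ if $I$ has depth $h$ in $I'$}.\tag{2.1}$$

Let $H_{K,r}$ be the sum of $H_I$ over the cubes of depth $r$ in $K$.

**Lemma 2.2.** (i) *The sum of $m_I(v)$ over the cubes of depth $r$ in $K$ is $\lesssim2^{r(d/2-1)}M(v)$. Also $\|H_{K,r}Dv\|^2\lesssim2^{-r}M(v)^2$.*

(ii) *$\|H_{K,r}DH_{K',k}\|\lesssim a_B2^{-(r+k)/2}$.*

(iii) *Let $d=2$, and let $K_1$ have depth $j$ in $K$. Then, counting cubes of all sizes,*

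$$\#\{I\subset K_1:m_I(v)>t\}\lesssim2^{-j}M(v)/t,\qquad t>0.$$

**Proof.** We first construct a measure $\mu$ such that, for all $I\subset K$,

$$m_I(v)\lesssim\ell(I)^{1-d/2}\mu(\tilde I),\qquad\mu(\tilde I)\lesssim\ell(I)^{d-1}a_B\|v\|_1/|K|.\tag{2.2}$$

By summation it suffices to treat one column $F=\Sigma_k(\cdot,y)$ with $y\in K'\cap Q$. Choose $e\in\mathcal E$ within $\theta/2$ of all directions from $\tilde K$ to $\tilde K'$. By (1.1), $F(x)\le F(x')$ whenever $x,x'\in\tilde K\cap Q$ and $\angle(x'-x,e)\le\theta/4$.

Give $x$ the mass $F(x+e)-F(x)$ if both $x$ and $x+e$ lie in $\tilde K\cap Q$. Add the mass $a_B/|K|$ at each point having a coordinate equal to $1$ or $q$. Only $O(\ell(I)^{d-1})$ lines $x+\mathbb Ze$ meet $\tilde I$, and the increments telescope along each of them. This gives the second bound in (2.2).

Let $\ell=\ell(I)$. If $\tilde I\subset Q$, then for every $x\in I$,

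$$\operatorname{osc}_IF\le F(x+k_0\ell e)-F(x-k_0\ell e).$$

Summing over $x$ gives $\ell^d\operatorname{osc}_IF\le2k_0\ell\,\mu(\tilde I)$. If $\tilde I$ meets both $Q$ and its complement, the added mass gives $\ell^{d-1}\operatorname{osc}_IF\le\mu(\tilde I)$. In the remaining case the oscillation is zero. This proves (2.2).

(i) At a fixed depth the sets $\tilde I\subset\tilde K$ have bounded overlap, so (2.2) gives the first claim. The second follows from it, because also $m_I(v)\lesssim2^{-rd/2}M(v)$.

(ii) For $J$ of depth $k$ in $K'$, we have $\|H_IDH_J\|\lesssim m_I(|J|^{-1/2}1_J)$. By (i), the sum over $I$ is $\lesssim a_B2^{r(d/2-1)-kd/2}$. By symmetry, the sum over $J$ is $\lesssim a_B2^{k(d/2-1)-rd/2}$. Schur's test bounds the norm by the geometric mean of these two quantities.

(iii) Call the count $N(t)$, and fix an integer $h\ge1$. Call a counted cube $I$ *bad* if some $I'\subset K_1$ of the same size has $\tilde I'\cap\tilde I\neq\emptyset$ and $m_{I'}(v)>2^ht$. There are at most $C_1N(2^ht)$ bad cubes, with $C_1$ independent of $h$.

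Suppose $I$ and $I_1$ are counted, $\tilde I\cap\tilde I_1\ne\emptyset$, and $\ell(I_1)\le2^{-h}\ell(I)$. Applying (2.1) to the ancestor of $I_1$ of side $\ell(I)$ shows that $I$ is bad. So the enlargements of the counted cubes that are not bad have overlap $O(h)$. Each has $\mu$-measure $\gtrsim t$, while $\mu(\tilde K_1)\lesssim2^{-j}M(v)$. Therefore

$$tN(t)\le Ch2^{-j}M(v)+C_12^{-h}\sup_{u>0}uN(u).$$

The supremum is finite. Choose $h$ with $2^h\ge2C_1$ and absorb the last term. □

## 3. Minimum distance estimation

Assume in this section and the next that

$$L\le n,\qquad p\ge n^{d/(d+2)}.\tag{3.1}$$

Put $R=\min\{L,\lfloor d^{-1}\log_2n\rfloor\}$ and $\delta_n=\varepsilon_d+\sqrt{L/n}$.

*Blocks.* A block is a triple $\alpha=(K,K',r)$ with $0\le r<\log_2\ell(K)$, where either $(K,K')$ is separated, or it is near and $r=0$. We call $r$ its depth and $s=\log_2\ell(K)-r$ its level, and we write $H_\alpha=H_{K,r}$. For each $s\in\{1,\dots,L\}$, the sets $K\times K'$ of the blocks of level $s$ partition the set of all pairs of sites.

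*Tests.* Let $\alpha$ have depth $r\le R$. A test $\tau$ of $\alpha$ consists of a nonempty set $\mathcal I$ of cubes of depth $r$ in $K$, and a nonempty set $\mathcal J$ of cubes of a common depth at most $r+1$ in $K'$.

Let $T(\mathcal I)$ be the number of dyadic subcubes of $K$ that contain a member of $\mathcal I$. Define $T(\mathcal J)$ likewise in $K'$. The weight of the test is $w(\tau)=T(\mathcal I)+T(\mathcal J)$. For a matrix $A$, put $A_\tau=H_{\mathcal I}AE_{\mathcal J}$, where $H_{\mathcal I}=\sum_{I\in\mathcal I}H_I$ and $E_{\mathcal J}$ projects onto the span of $\{1_J:J\in\mathcal J\}$.

*Families.* We use two kinds of families of blocks of depth at most $R$.

(a) List the blocks of a given side and depth according to $K'$, so that those with $K'$ in any one dyadic cube are consecutive. Every run of consecutive blocks is a family.

(b) Let $U(\alpha)$ be the ancestor of $K$ of side $2^{\min(s+R,L)}$. For each site $y$, the set $\mathcal F_y=\{\alpha:r\le R,\ y\in U(\alpha)^*\}$ is a family. It has $O(L2^{Rd})$ members.

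There are at most $e^{CL}$ families. Put $\nu(\mathcal F)=\log(1+|\mathcal F|/L)$.

A *selection* $\mathcal T$ from $\mathcal F$ is a set of tests of blocks in $\mathcal F$, in which tests of the same block have disjoint unions $\bigcup\mathcal J$. Its cost $c(\mathcal T)$ is $\sum_{\tau\in\mathcal T}w(\tau)$, plus $\nu(\mathcal F)$ for each block used. With $\phi$ the constant unit vector, define the seminorm $\mathcal N$ by

$$\mathcal N(A)^2=\max\left\{\frac{n(\phi^TA\phi)^2}L,\ \max_{\mathcal F,\mathcal T}\frac{n\sum_{\tau\in\mathcal T}\|A_\tau\|^2}{L+c(\mathcal T)}\right\}.$$

Our estimate is a solution of the convex problem

$$\hat\Sigma\in\arg\min_{A\in\mathcal M}\{\mathcal N(S-A)+\|A\|\}.\tag{3.2}$$

If there are several solutions, take the one of least Frobenius norm. No bound on $\|\Sigma\|$ needs to be known.

The following lemma is proved in the Appendix.

**Lemma 3.1.** *Under (3.1), $P\{\mathcal N(S-\Sigma)>Cu\|\Sigma\|\}\le e^{-uL}$ for all $u\ge1$.*

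The next theorem is deterministic, and is proved in Section 4.

**Theorem 3.2.** *Under (3.1), all $\Sigma_1,\Sigma_2\in\mathcal M$ satisfy*

$$\|\Sigma_1-\Sigma_2\|\lesssim\delta_n\{\mathcal N(\Sigma_1-\Sigma_2)+\|\Sigma_1\|+\|\Sigma_2\|\}.$$

**Corollary 3.3.** *Under (3.1), for every $\Sigma\in\mathcal M$ and $u\ge1$,*

$$P\{\|\hat\Sigma-\Sigma\|>Cu\,\delta_n\|\Sigma\|\}\le e^{-uL}.$$

**Proof.** By (3.2), $\mathcal N(\hat\Sigma-\Sigma)+\|\hat\Sigma\|\le2\mathcal N(S-\Sigma)+\|\Sigma\|$. Apply Theorem 3.2 and Lemma 3.1. □

Integration gives $\mathcal R(n,p)\lesssim\delta_n$ under (3.1). The estimates $0$ and $S$ always give $\mathcal R(n,p)\lesssim\min(1,\sqrt{p/n})$; see [18, Section 4.7]. When (3.1) fails, this last quantity is $\lesssim\delta_n$. The upper bound of Theorem 1.1 follows.

## 4. The interpolation inequality

### 4.1. Reduction to blocks

By homogeneity, assume that $\|\Sigma_1\|$, $\|\Sigma_2\|$ and $\mathcal N(D)$ are at most one. Fix a unit vector $f$. Since $D$ is symmetric, telescoping gives

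$$f^TDf=(E_Lf)^TDE_Lf+\sum_{s=1}^Lf^T(E_{s-1}-E_s)D(E_{s-1}+E_s)f.$$

The first term is at most $\sqrt{L/n}$ in absolute value. Fix $\iota\in\{0,1\}$. For a block $\alpha$ of level $s$, let $g_\alpha$ be the restriction of $E_{s-\iota}f$ to $K'$, and put $u_\alpha=H_\alpha Dg_\alpha$. It suffices to prove

$$\Big\|\sum_\alpha u_\alpha\Big\|\lesssim\delta_n.\tag{4.1}$$

At a fixed depth, distinct cubes $K$ give orthogonal projections $H_\alpha$. Hence any vectors $u'_\alpha$ in the ranges of the $H_\alpha$ satisfy

$$\Big\|\sum_{\alpha\text{ of depth }r}u'_\alpha\Big\|^2\lesssim\sum_{\alpha\text{ of depth }r}\|u'_\alpha\|^2.\tag{4.2}$$

Define

$$\beta_K=\Big(\frac1{|K|}\sum_{x\in K^*}|f_x|^{5/3}\Big)^{3/5},\qquad\Phi_K=|K|^{1/2}\beta_K.$$

An exponent below $2$ is needed in order to apply (1.2). We have

$$\sum_Ba_B\Phi_K^2\lesssim1,\qquad\sum_{\ell(K)=\ell}\Phi_K^2\lesssim1,\qquad\sum_{K_1\text{ of depth $j$ in }K}\Phi_{K_1}^2\lesssim2^{jd/5}\Phi_K^2.\tag{4.3}$$

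The first bound follows from Lemma 2.1 and (1.2) with $\gamma=6/5$. The second follows from Hölder's inequality. The third follows from the bounded overlap of the sets $K_1^*\subset K^*$ and the superadditivity of $t^{6/5}$.

For a separated block, $M(g_\alpha)\le a_B\Phi_K$. So Lemma 2.2(i) gives

$$\|u_\alpha\|^2\lesssim2^{-r}a_B^2\Phi_K^2.\tag{4.4}$$

By (4.2)–(4.4), the blocks of depth greater than $R$ contribute $O(2^{-R/2})$ to (4.1). They exist only if $p\gtrsim n$, and then $2^{-R/2}\lesssim n^{-1/(2d)}\lesssim\varepsilon_d$. From now on $r\le R$.

Put $r_0=0$ if $d\ge2$. If $d=1$, put

$$\lambda=\log(2+pn^{-1/3}),\qquad r_0=\max\{0,\lfloor\tfrac13\log_2(n/\lambda^2)\rfloor\}.$$

In that case $L-r_0\lesssim\lambda$ and $2^{-r_0/4}n^{-1/4}\lesssim\varepsilon_1$. In every dimension,

$$\sum_{r<L}\left\{\frac{(L-r)2^{r_0-|r-r_0|}}n\right\}^{1/2}\lesssim\left\{\frac{(1+(L-r_0)_+)2^{r_0}}n\right\}^{1/2}\lesssim\delta_n.\tag{4.5}$$

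Define the *excess* $x_\alpha\ge0$ as the maximum of $\sum_\tau\{n\|D_\tau\|^2-w(\tau)\}$ over all sets of tests of $\alpha$ with disjoint unions $\bigcup\mathcal J$, including the empty set. Since $\mathcal N(D)\le1$, every family satisfies

$$\sum_{\alpha\in\mathcal F}(x_\alpha-\nu(\mathcal F))_+\le L.\tag{4.6}$$

Finally, put $\nu_r=1+(r-r_0)_+$ and $z_\alpha=(x_\alpha-\nu_r)_+$.

### 4.2. A single block

We shall write $u_\alpha=u^1_\alpha+u^2_\alpha+u^3_\alpha+u^4_\alpha$, with each part in the range of $H_\alpha$. Parts that are not mentioned are zero. We use without comment that a vector of norm at most $A_1+A_2$ is a sum of two multiples of itself, of norms at most $A_1$ and $A_2$. The second part will always satisfy

$$\|u^2_\alpha\|^2\lesssim z_\alpha\|g_\alpha\|^2/n.\tag{4.7}$$

Suppose first that $r\le r_0$. The test containing all cubes of depth $r$ in $K$ and of depth $r+1$ in $K'$ has weight $O(2^{rd})$. It gives $u_\alpha=u^1_\alpha+u^2_\alpha$, with (4.7) and $\|u_\alpha^1\|^2\lesssim2^{rd}\|g_\alpha\|^2/n$. At depth $r$ we have $\sum\|g_\alpha\|^2\lesssim L-r$. By (4.2) and (4.5), these parts $u^1_\alpha$ contribute $O(\delta_n)$ in total.

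Now let $r>r_0$, so that $B=(K,K')$ is separated. We may assume $a_B\Phi_K>0$. Define $\rho$, $\kappa$ and $W_\alpha$ by

$$a_B\sqrt n=2^{(d/2+1)\rho},\qquad\kappa=a_B\sqrt n\,2^{r(d/2-1)},$$

$$W_\alpha=\begin{cases}(r-r_0)\kappa+2^{2r_0-r},&d=1,\\ \kappa\,2^{-|r-\rho|/2},&d=2,\\ \kappa,&d\ge3.\end{cases}$$

For $d=2$, the number $\kappa=\kappa_B=4^\rho$ does not depend on $r$. For a vector $b$, write $\|b\|_{\gamma,K_1}=(\sum_{I\subset K_1}\|H_Ib\|^\gamma)^{1/\gamma}$.

**Lemma 4.1.** *For the blocks with $r_0<r\le R$ there are decompositions satisfying (4.7) and the following.*

(i) *$\|u^1_\alpha\|^2\lesssim W_\alpha\Phi_K^2/n$.*

(ii) *$u_\alpha^3$ is a sum of terms $H_\alpha DH_{K',k}f$ over distinct $k\ge0$ with $(3\rho-r)/2\le k\le r$.*

(iii) *$u^4_\alpha=0$ unless $d=2$. If $d=2$, let $b_B$ be the sum of $u^4_\alpha$ over the blocks of the pair $B$. Then, for $\gamma\in\{3/2,3\}$ and $K_1$ of depth $j$ in $K$,*

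$$\|b_B\|_{\gamma,K_1}\lesssim\{(1+j)2^{-j}\kappa_B\}^{1/\gamma}\,\Phi_K/\sqrt n.$$

**Proof.** If $r>3\rho$, then $n2^{-r}a_B^2=2^{(d+2)\rho-r}\le W_\alpha$ in each of the three cases. By (4.4) we may take $u^1_\alpha=u_\alpha$. Assume therefore that $r\le3\rho$.

*Step 1: averaging.* Let $k_1=\min\{r+\iota,\lceil(3\rho-r)/2\rceil\}$ and $N=2^{k_1d}$. Let $v$ be the average of $f$ over the $N$ cubes of depth $k_1$ in $K'$, extended by zero. Then $u^3_\alpha=H_\alpha D(g_\alpha-v)$ satisfies (ii). We claim that

$$N\lesssim W_\alpha,\qquad\nu_r\|v\|^2\le\nu_rN^{1/5}\Phi_K^2\lesssim W_\alpha\Phi_K^2.\tag{4.8}$$

The bound $\|v\|^2\le N^{1/5}\Phi_K^2$ is the comparison of the $\ell_2$ and $\ell_{5/3}$ norms on $N$ cells. For $d=1$, the rest follows from $N\lesssim\kappa$ and $\kappa\ge1$. For $d\ge2$, it follows from $k_1\le1+\rho-|r-\rho|/2$ and $W_\alpha\ge2^{r/3}$.

*Step 2: level sets.* Write $\beta=\beta_K$. Split $v=\sum_{i\ge0}v_i$, where $v_0$ is the part with $|v|\le\beta$, and $v_i$ is the part with $2^{i-1}\beta<|v|\le2^i\beta$.

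Put $\Omega_0=K'$. For $i\ge1$, let $\Omega_i$ be the union of the dyadic subcubes of $K'$ on which the mean of $|f|$ exceeds $2^{i-1}\beta$. Jensen's inequality on the maximal such cubes gives $|\Omega_i|\le2^{-5(i-1)/3}|K|$. Define

$$V_i=2^i\beta1_{\Omega_i},\qquad t_i=2^{1+i/6}\Phi_K/\sqrt n,\qquad\eta_i=2^{-5i/6}.$$

These depend on $B$ but not on $r$, and

$$|v_i|\le V_i,\qquad\|v_i\|^2\le nt_i^2,\qquad M(V_i)\lesssim a_B\sqrt n\,\eta_it_i.\tag{4.9}$$

We ignore indices with $v_i=0$. The support of $v_i$ is the union of a set $\mathcal J_i$ of $O(N\eta_i^2)$ cubes of depth $k_1$. Thus

$$T(\mathcal J_i)\le\sum_{k\le k_1}\min(|\mathcal J_i|,2^{kd})\lesssim(N|\mathcal J_i|)^{1/2}\lesssim N\eta_i.$$

The supports are disjoint. By the definition of $x_\alpha$, there are numbers $x_i\ge0$ with $\sum_ix_i\le x_\alpha$ such that, for every set $\mathcal I$ of cubes of depth $r$ in $K$,

$$\|H_{\mathcal I}Dv_i\|^2\le\{T(\mathcal I)+y_i\}\|v_i\|^2/n,\qquad y_i=T(\mathcal J_i)+x_i.\tag{4.10}$$

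Steps 3 and 4 show that $H_\alpha Dv_i$, after removal of its contribution to $u_\alpha^4$, has norm

$$\lesssim\{(1+i)\eta_iW_\alpha\}^{1/2}t_i+(x_i/n)^{1/2}\|v_i\|.\tag{4.11}$$

By the Cauchy–Schwarz inequality, the sum of (4.11) over $i$ is $\lesssim(W_\alpha/n)^{1/2}\Phi_K+(x_\alpha/n)^{1/2}\|v\|$. Since $x_\alpha\le\nu_r+z_\alpha$ and $\|v\|\le\|g_\alpha\|$, (4.8) then gives (i) and (4.7).

*Step 3: $d\ne2$.* Let $\mathcal I$ consist of the cubes of depth $r$ with $m_I(V_i)>t_i$. By Lemma 2.2(i) and (4.9), the other cubes contribute at most $t_i\sum_Im_I(V_i)\lesssim\kappa\eta_it_i^2$ to $\|H_\alpha Dv_i\|^2$.

By (2.1), an ancestor $I'$ lying $h$ generations above a member of $\mathcal I$ has $m_{I'}(V_i)>2^{hd/2}t_i$. By Lemma 2.2(i), there are $\lesssim\kappa\eta_i2^{-h(d-1)}$ such ancestors.

For $d\ge3$ this gives $T(\mathcal I)\lesssim\kappa\eta_i$. For $d=1$, use it when $h<2(r-r_0)+i$, and use the trivial bound $2^{r-h}$ otherwise. In both cases $T(\mathcal I)\lesssim(1+i)\eta_iW_\alpha$, and (4.10) gives (4.11).

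*Step 4: $d=2$.* For $h\ge1$, let $\mathcal I_h$ consist of the cubes of depth $r$ with $\|H_IDv_i\|^2>2ht_i^2$. Put

$$T_{r,h}=\sum_{h'\ge h}\#\{I\text{ of depth }r-h'\text{ in }K:\ m_I(V_i)>2^{h'}t_i\}.$$

By (2.1), $T(\mathcal I_h)\le h|\mathcal I_h|+T_{r,h}$. In (4.10), the term $h|\mathcal I_h|$ accounts for at most half of the left side. Hence

$$2ht_i^2|\mathcal I_h|\le\|H_{\mathcal I_h}Dv_i\|^2\le2(T_{r,h}+y_i)\|v_i\|^2/n.\tag{4.12}$$

Let $h_0$ be the least $h\ge1$ with $T_{r,h}\le y_i$. Then $H_{\mathcal I_{h_0}}Dv_i$ satisfies (4.11). Assign the remainder $(H_\alpha-H_{\mathcal I_{h_0}})Dv_i$ to $u^4_\alpha$.

For fixed $B$ and $i$, let $b_i$ be the sum of these remainders over $r$. For $h<h_0$, (4.12) gives $|\mathcal I_h|\le2T_{r,h}$. For $h\ge h_0$, the cubes of $\mathcal I_h$ have been removed. Since $V_i$ does not depend on $r$, Lemma 2.2(iii) gives

$$\#\{I:\|H_Ib_i\|^2>2ht_i^2\}\le2\sum_rT_{r,h}\lesssim\kappa\eta_i2^{-h}.$$

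The same lemma, with $\|H_Ib_i\|\le m_I(V_i)$, gives

$$\#\{I\subset K_1:\|H_Ib_i\|>ut_i\}\lesssim\kappa\eta_i2^{-j}/u.$$

Integrate the distribution function, using the second bound for $u^2\le2(1+j)$ and the first otherwise. This yields $\|b_i\|_{\gamma,K_1}^\gamma\lesssim(1+j)2^{-j}\kappa\eta_it_i^\gamma$. Finally, $\sum_i\eta_i^{1/3}t_i\lesssim\Phi_K/\sqrt n$, so Minkowski's inequality gives (iii). □

### 4.3. Summation over the blocks

The four kinds of parts are summed separately.

**Lemma 4.2.** *$\|\sum_\alpha u^2_\alpha\|\lesssim\delta_n$.*

**Proof.** Let $\zeta=\max_y\nu(\mathcal F_y)\lesssim\log(2n)$. Put $\bar z_\alpha=\min(z_\alpha,\zeta)$ and $\xi_\alpha=(x_\alpha-\zeta)_+$. Then $z_\alpha\le\bar z_\alpha+\xi_\alpha$. So $u^2_\alpha=u'_\alpha+u''_\alpha$, where the two parts satisfy (4.7) with $\bar z_\alpha$ and $\xi_\alpha$, respectively, in place of $z_\alpha$.

*Large excesses.* We can write $u''_\alpha=A_\alpha f$, where $A_\alpha$ has rank at most one, is supported on $K\times K'$, and satisfies $\|A_\alpha\|_F^2\lesssim\xi_\alpha/n$.

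Group the blocks by their level $s$ and by $U=U(\alpha)$. Within a group the supports $K\times K'$ are disjoint, and $K'\subset U^*$. Vectors from different groups are orthogonal. By (4.6),

$$\Big\|\sum_\alpha u''_\alpha\Big\|^2\lesssim\sum_{(s,U)}\Big(\sum_{\alpha\text{ in }(s,U)}\frac{\xi_\alpha}n\Big)\sum_{y\in U^*}f_y^2=\sum_yf_y^2\sum_{\alpha\in\mathcal F_y}\frac{\xi_\alpha}n\le\frac Ln.$$

*Small excesses.* Fix the depth $r$. A run $\mathcal F$ of at most $L(e^{\nu_r}-1)$ blocks has $\nu(\mathcal F)\le\nu_r$. Cutting a run of $m$ blocks into such pieces and using (4.6), we obtain $\sum z_\alpha\lesssim L+me^{-\nu_r}$ over that run.

Let $c_J=|J|\sum\bar z_\alpha$, where the sum is over the blocks of depth $r$ for which $J$ has depth $r+1$ in $K'$. Then

$$\sum_\alpha\bar z_\alpha\|g_\alpha\|^2\le\sum_Jc_J\Big(\frac1{|J|}\sum_{x\in J}|f_x|\Big)^2.$$

Fix a dyadic cube $J_0$. The blocks with $K'$ of depth $j$ in $J_0$ form a run of length $O(2^{jd})$, and at most $L-r$ values of $j$ occur. The blocks with $K'\supsetneq J_0$ contribute $O((r+1)\zeta|J_0|)$ to $\sum_{J\subset J_0}c_J$. Thus

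$$\frac1{|J_0|}\sum_{J\subset J_0}c_J\lesssim(L-r)e^{-\nu_r}+\sum_{j\ge0}\min(\zeta,L2^{-jd})+(r+1)\zeta\lesssim(L-r)e^{-\nu_r}+\log^2(2n).$$

Apply (1.2) and (4.2), and sum the norms over $r\le R$. Since $e^{-\nu_r}\le2^{r_0-|r-r_0|}$, (4.5) gives

$$\Big\|\sum_\alpha u'_\alpha\Big\|\lesssim\delta_n+n^{-1/2}\log^2(2n)\lesssim\delta_n.\qquad\square$$

**Lemma 4.3.** *$\|\sum_\alpha u^3_\alpha\|\lesssim n^{-1/(d+2)}\lesssim\varepsilon_d$.*

**Proof.** Fix $k$ and $r=k+h$ with $h\ge0$. The terms in Lemma 4.1(ii) with these indices have $\rho\le k+h/3$. Apply Lemma 2.2(ii), (4.2) and the bound $\sum_B\|H_{K',k}f\|^2\lesssim1$. The sum of these terms has norm

$$\lesssim2^{-k-h/2}\min\{1,\ n^{-1/2}2^{(d/2+1)(k+h/3)}\}.$$

The sum over $k$ is $\lesssim2^{-h/6}n^{-1/(d+2)}$, which is summable in $h$. The last inequality of the lemma follows from (3.1). □

**Lemma 4.4.** *$\|\sum_{\alpha:r>r_0}u^1_\alpha\|\lesssim\delta_n$.*

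**Proof.** Let $d\ge3$. By (4.2) and (4.3), depth $r$ contributes $O(2^{r(d-2)/4}n^{-1/4})$. Since $2^{Rd}\lesssim\min(p,n)$, the sum over $r\le R$ is $O(\varepsilon_d)$.

Let $d=1$. Depth $r$ now contributes

$$\lesssim(r-r_0)^{1/2}2^{-r/4}n^{-1/4}+\{(L-r)2^{2r_0-r}/n\}^{1/2}.$$

The first terms sum to $O(2^{-r_0/4}n^{-1/4})=O(\varepsilon_1)$. The second terms are covered by (4.5).

Let $d=2$. Summing over depths would lose a logarithm. We instead group the blocks by the integer $h=\lfloor r-\rho\rfloor$. Each separated pair has at most one block in group $h$, and for that block

$$W_\alpha\asymp2^{-|h|/2}4^{r-h}\asymp2^{-|h|/2}\kappa_B.$$

Fix $h$ and a level $s$. Let $K$ be maximal among the first cubes of these blocks, and let $\alpha$ be one such block with first cube $K$. A block whose first cube has depth $j$ in $K$ has depth $r-j$. By (4.2) and the last bound in (4.3), the parts with first cube inside $K$ sum to a vector of norm

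$$\lesssim\sum_{j\ge0}\{4^{-j}2^{2j/5}W_\alpha\Phi_K^2/n\}^{1/2}\lesssim\{W_\alpha\Phi_K^2/n\}^{1/2}.$$

Different levels and different maximal cubes give orthogonal vectors. So the squared norm of the sum over group $h$ is

$$\lesssim2^{-|h|/2}\sum_B\kappa_B\Phi_K^2/n\lesssim2^{-|h|/2}n^{-1/2}.$$

Summing the norms over $h$ gives $O(n^{-1/4})$. □

**Lemma 4.5.** *For $d=2$, $\|\sum_Bb_B\|\lesssim n^{-1/4}$.*

**Proof.** Put $Z=\sum_B\kappa_B\Phi_K^2$, so that $Z\lesssim\sqrt n$ by (4.3). Two vectors $b_B$ and $b_{B_1}$ are orthogonal unless their first cubes $K$ and $K_1$ are nested.

Fix $j\ge0$, and consider the pairs $(B,B_1)$ in which $K_1$ has depth $j$ in $K$. Define $\pi=\pi(B,K_1)$ by

$$\|b_B\|_{3/2,K_1}=(\pi\kappa_B)^{2/3}\Phi_K/\sqrt n.$$

Lemma 4.1(iii) gives $\pi\lesssim(1+j)2^{-j}$ and $\sum_{K_1}\pi\lesssim1$. By Hölder's inequality and (4.3),

$$\sum_{B_1}\pi\Phi_{K_1}^{1/2}\lesssim\Big(\sum_{K_1}\pi\Phi_{K_1}^2\Big)^{1/4}\lesssim\{(1+j)2^{-3j/5}\}^{1/4}\Phi_K^{1/2}.$$

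Also,

$$|b_B^Tb_{B_1}|\le\|b_B\|_{3/2,K_1}\|b_{B_1}\|_{3,K_1}\lesssim\frac1n\big(\kappa_{B_1}\Phi_{K_1}^2\big)^{1/3}\big(\kappa_B\Phi_K^{3/2}\,\pi\Phi_{K_1}^{1/2}\big)^{2/3}.$$

Each $B_1$ occurs with $O(1)$ choices of $B$. Another application of Hölder's inequality bounds the sum over all pairs $(B,B_1)$ by a constant times $\{(1+j)2^{-3j/5}\}^{1/6}Z/n$. Summing over $j$ gives $\|\sum_Bb_B\|^2\lesssim n^{-1/2}$. □

Lemmas 4.2–4.5, with the bounds already obtained for $r\le r_0$ and $r>R$, give (4.1). This proves Theorem 3.2. □

## 5. Lower bounds

All matrices in this section have spectrum in $[1/4,1]$. For two such matrices, the I-divergence between the laws of the samples is at most a constant times $n\|\Sigma_1-\Sigma_2\|_F^2$.

Consider $I_p/2$ and the $p$ matrices obtained from it by adding $c\min\{1,\sqrt{(\log p)/n}\}$ to one variance. These are monotone. For small $c$, Fano's method [17, Theorem 2.5] gives

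$$\mathcal R(n,p)\gtrsim\min\{1,\sqrt{(\log p)/n}\}.\tag{5.1}$$

It remains to show that $\mathcal R(n,p)\gtrsim\min\{1,\sqrt{p/n},\varepsilon_d\}$. We use the following form of Assouad's lemma.

**Lemma 5.1.** *Suppose the matrices $\Sigma_\omega=\Sigma_0+\sum_k\omega_kP_k$, with $\omega_k\in\{0,1\}$, are monotone with spectrum in $[1/4,1]$. Suppose $\|P_k\|_F^2\le c/n$ for a small constant $c$, and that the vectors $P_k\phi$ are orthogonal for some unit vector $\phi$. Then $\mathcal R(n,p)\gtrsim(\sum_k\|P_k\phi\|^2)^{1/2}$.*

**Proof.** Given an estimate $\hat\Sigma$, let $\hat\omega$ minimize $\|(\hat\Sigma-\Sigma_{\hat\omega})\phi\|$. Then $\|\hat\Sigma-\Sigma_\omega\|\ge\sqrt Y/2$, where $Y=\sum_k\|P_k\phi\|^21\{\hat\omega_k\ne\omega_k\}$.

Changing one $\omega_k$ changes the law of the sample by at most $1/2$ in total variation. Under the uniform prior, therefore, $EY\ge Y_0/4$ with $Y_0=\sum_k\|P_k\phi\|^2$. Since $Y\le Y_0$, we get $E\sqrt Y\ge\sqrt{Y_0}/4$. □

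### 5.1. One dimension: many time scales

Let $2^T\le p<2^{T+1}$. Take an integer $k\ge1$ and a power of two $m$ with $2^{k+1}m\le2^T$. Consider all dyadic intervals $G\subset\{1,\dots,2^T\}$ having one of the $k$ largest lengths.

Divide each $G$ into $4m$ equal cells, and let $c_G(x)$ be the index of the cell containing $x$. Let $B_G$ have entries $4m-|c_G(x)-c_G(y)|$ on $G\times G$, and zeros elsewhere.

The left half of $G$ consists of $m$ dyadic intervals $I$ of two cells each. Let $h_I$ equal $1$ on the first cell of $I$, $-1$ on the second, and $0$ elsewhere. With $G_+$ the right half of $G$, put

$$\Sigma_\omega=\frac12I_p+\sum_G\frac{4\delta}{|G|}\Big\{B_G+\frac12\sum_I\omega_I\big(h_I1_{G_+}^T+1_{G_+}h_I^T\big)\Big\}.$$

Consider a step away from the diagonal within $G\times G$. Either it changes nothing, or it lowers $B_G$ by $1$ and changes the second term in braces by at most $1$. The entries in braces lie in $[0,5m]$. Hence $\Sigma_\omega$ is monotone, and $\|\Sigma_\omega-I_p/2\|\le20mk\delta$.

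The coefficient $P_I$ of $\omega_I$ has $\|P_I\|_F^2=2\delta^2/m$. Let $\phi$ be the constant unit vector on the first $2^T$ sites. The vectors $P_I\phi=\delta2^{-T/2}h_I$ are orthogonal, and their squared norms sum to $k\delta^2/2$. Taking $\delta=c\min\{1/(mk),\sqrt{m/n}\}$ in Lemma 5.1 gives

$$\mathcal R(n,p)\gtrsim\sqrt k\,\min\{1/(mk),\sqrt{m/n}\}.\tag{5.2}$$

For $p<4$, (5.1) suffices. For $4\le p\le16n^{1/3}$, take $k=1$ and $m=2^{T-2}$ to obtain the bound $\sqrt{p/n}$.

For larger $p$, take $k=\lfloor\log_2(pn^{-1/3})\rfloor-2$. If $k^2\le n$, let $m$ be the largest power of two not exceeding $(n/k^2)^{1/3}$. Then (5.2) is of order $k^{1/6}n^{-1/3}\asymp\varepsilon_1$. If $k^2>n$, then $\varepsilon_1\lesssim\sqrt{k/n}$, and (5.1) again suffices.

### 5.2. Higher dimensions: rough boundaries

Let $d\ge2$, $m=\min(q,n^{1/d})$ and $h=\lceil q/m\rceil$. We may assume that $m$ exceeds a large constant, since otherwise (5.1) suffices.

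Put $\psi(x)=x_1+\dots+x_d$, $\theta'=(\theta+\pi/2)/2$ and $c_0=\cos\theta'$. Consider two opposite corners of the grid,

$$U=\{x\in Q:\psi(x)\le\eta q\},\qquad U'=\{x\in Q:\psi(x)\ge(d-\eta)q\}.$$

Choose $\eta$ so small that every vector from $U$ to $U'$ is within the angle $\theta'-\theta$ of $(1,\dots,1)$.

Take $k\asymp\min\{m,\sqrt{n/m^d}\}$ distinct multiples $s_1,\dots,s_k$ of $2h$ in $[\eta q/4,\eta q/2]$. Each set $Z_i=\{\xi\in Q\cap(2h\mathbb Z)^d:\psi(\xi)=s_i\}$ has $\asymp m^{d-1}$ points. Define

$$A_i=\Big\{x\in Q:\psi(x)<s_i+c_0\sum_{\xi\in Z_i}\omega_\xi(h-|x-\xi|)_+\Big\}\subset U.$$

Let $G=\delta\sum_i1_{A_i}$, where $\delta=c\sqrt{m^d/n}$ and $c$ is small enough that $k\delta\le1$. Put

$$\Sigma_\omega=\frac12I_p+\frac1{8p}\big(1_Q1_Q^T-G1_{U'}^T-1_{U'}G^T\big).$$

The entries in parentheses lie in $[0,1]$, so the spectrum of $\Sigma_\omega$ is as required.

To check (1.1), suppose $\angle(y-x,z-y)\le\theta$. If $x\in U$ and $y\in U'$, then $\psi(z)\ge\psi(y)$, so $z\in U'$. If $x\in U'$ and $y\in A_i$, then $\psi(z)\le\psi(y)-c_0|z-y|$. The upper limit in the definition of $A_i$ is $c_0$-Lipschitz, so $z\in A_i$. Thus each subtracted term is at least as large at $(x,z)$ as at $(x,y)$, and $\Sigma_\omega$ is monotone.

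Changing $\omega_\xi$ from $0$ to $1$ adds $\delta$ to $G$ on a fixed set of $\asymp h^d$ sites. These sets are disjoint. With $\phi=|U'|^{-1/2}1_{U'}$ and $|U'|\asymp p$, the vectors $P_\xi\phi$ are therefore orthogonal, and

$$\|P_\xi\|_F^2\asymp\|P_\xi\phi\|^2\asymp\delta^2h^d/p\asymp c^2/n.$$

For small $c$, Lemma 5.1 gives

$$\mathcal R(n,p)^2\gtrsim km^{d-1}/n\asymp\min\{m^d/n,\ m^{d/2-1}n^{-1/2}\}=\min\{1,\ p/n,\ \varepsilon_d^2\}.$$

This completes the proof of Theorem 1.1. □

## 6. Final comments

The order restrictions proposed in [4] make consistent estimation possible far beyond $p=n$, and so do their spatial analogues. We close with three remarks.

**Remark 6.1.** Covariance selection concerns $\Sigma^{-1}$. Over the monotone matrices with spectrum in $[1/4,1]$, the minimax risk for $\Sigma^{-1}$ has the order given in Theorem 1.1. Indeed, projecting an estimate onto this set in operator norm at most doubles its error. Inversion is bi-Lipschitz on the set, and it contains all the matrices of Section 5. □

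**Remark 6.2.** No fixed banding or tapering of $S$ is uniformly consistent when $p\ge n$. Let the estimate be $(t_{xy}s_{xy})$, with nonrandom weights of average $\bar t$. At $\Sigma=1_Q1_Q^T/p$, its mean squared operator norm error is at least $(1-\bar t)^2$. At $\Sigma=I_p/2$ it is at least $\sum t_{xy}^2/(4np)\ge\bar t^2/4$. The larger of the two is at least $1/9$. □

**Remark 6.3.** Corollary 3.3 uses normality only through (1.3). It therefore also holds for $X=\Sigma^{1/2}Y$, where $Y$ has independent standardized sub-Gaussian coordinates. The constants then depend on their sub-Gaussian norms as well. □

Problem (3.2) is convex, but $\mathcal N$ is a maximum of exponentially many terms. We do not know whether the exact rate can be attained in polynomial time. Nor have we determined the risk of the I-projection estimate of [4] when $p<n$.

## Appendix

**Proof of Lemma 3.1.** Let $\|\Sigma\|=1$ and $Z=S-\Sigma$. The term $\phi^TZ\phi$ is controlled directly by (1.3).

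Fix a family $\mathcal F$ and a selection $\mathcal T$. For each test, take $1/4$-nets of the unit spheres in the ranges of $H_{\mathcal I}$ and $E_{\mathcal J}$. These ranges have dimension $O(w(\tau))$. Take also a $1/2$-net of the unit sphere in $\mathbb R^{\mathcal T}$. The usual net argument [18, Chapter 4] gives

$$\Big(\sum_{\tau\in\mathcal T}\|Z_\tau\|^2\Big)^{1/2}\le4\max_W|\operatorname{tr}W^TZ|.$$

Here $W=\sum_\tau\lambda_\tau a_\tau b_\tau^T$, with $a_\tau$, $b_\tau$ and $\lambda$ in the respective nets. There are at most $\exp\{C\sum_\tau w(\tau)\}$ such matrices.

The summands of $W$ are orthogonal in the Frobenius inner product. At different levels the vectors $a_\tau$ are orthogonal, and at the same level the matrices have disjoint supports. Hence $\|W\|_F=1$.

A test of a given block is determined by two rooted subtrees of a $2^d$-ary tree. So the block has at most $C^w$ tests of weight $w$, and $\sum_\tau e^{-C_2w(\tau)}\le\log2$ for large $C_2\ge1$. Consequently,

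$$\sum_{\mathcal T}e^{-C_2c(\mathcal T)}\le\big(1+e^{-\nu(\mathcal F)}\big)^{|\mathcal F|}\le e^L.$$

Apply (1.3) with $t=C_3u\{L+c(\mathcal T)\}$. Sum over the nets, the selections and the at most $e^{CL}$ families. For large $C_3$ the total failure probability, including that for $\phi^TZ\phi$, is at most $e^{-uL}$. Outside this event, since $L\le n$, every selection of cost at most $C_4n$ satisfies

$$n\sum_{\tau\in\mathcal T}\|Z_\tau\|^2\lesssim u^2\{L+c(\mathcal T)\},\tag{A.1}$$

where $C_4$ is a sufficiently large fixed constant.

Finally, let $\mathcal T$ be arbitrary. List its tests block by block, and charge $\nu(\mathcal F)$ to the first test of each block. Each test then costs $O(n)$, because $w(\tau)\lesssim2^{Rd}\le n$ and $\nu(\mathcal F)\lesssim L$.

Cut the list into consecutive groups of cost $O(n)$, all but the last costing at least $n$. There are at most $1+c(\mathcal T)/n$ groups. Regarding a group as a selection raises its cost by at most $\nu(\mathcal F)\lesssim L$. Adding (A.1) over the groups and using $L\le n$ gives (A.1) for $\mathcal T$. Hence $\mathcal N(Z)\lesssim u$. □
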